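# On calmness-preserving reformulations of MPECs and the piecewise smoothness of projections

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49J53, 90C30, 90C31, 90C33.

*Key words and phrases.* Mathematical programs with equilibrium constraints, calmness, complementarity reformulation, metric projection, piecewise smooth mapping, constraint qualification.

**Abstract.** Passing from a mathematical program with equilibrium constraints (MPEC) to its KKT form may destroy calmness, the qualification condition behind M-stationarity. We determine when this loss can be avoided. The normal cone of the lower level set may be replaced, locally and independently of the remaining data, by any $C^1$ complementarity or disjunctive system with any number of auxiliary variables. We treat a class of sets that contains continuously moving closed convex sets and $C^2$ inequality systems under the Mangasarian–Fromovitz constraint qualification (MFCQ). For these sets, a reformulation that preserves calmness for all data exists if and only if the metric projection is piecewise $C^1$ near the reference point.

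For a fixed $C^2$ inequality system with a local error bound, the KKT form itself preserves calmness if and only if every active set that occurs near the reference pair also occurs in the critical cone. Under MFCQ we obtain two further results. If the right-hand sides are controlled, a calmness-preserving reformulation exists exactly under a constant rank condition. For fixed analytic systems one always exists in dimension at most three, while two convex quadratic inequalities in $\mathbb R^4$ may admit none.

## 1 Introduction

Since [18], M-stationarity conditions for *mathematical programs with equilibrium constraints* (MPECs) have been derived from the calmness of a perturbation mapping. We consider the MPEC

$$
\begin{aligned}
&\underset{x,y}{\text{minimize}}\ \ \varphi(x,y)\\
&\text{subject to}\ \ 0\in F(x,y)+N_{\Gamma(\pi(x))}(y),\quad x\in\omega,
\end{aligned}\tag{1}
$$

where $\varphi,F,\pi$ are $C^1$, $\omega\subset\mathbb R^n$ is closed, and $\Gamma:\mathbb R^l\rightrightarrows\mathbb R^m$ has closed values. The basic case is $l=0$, with a fixed set

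$$
\Gamma=\{y\in\mathbb R^m\mid q_i(y)\le0,\ i=1,\dots,s\},\qquad q\in C^2.\tag{2}
$$

To obtain explicit conditions, one usually replaces the generalized equation by the KKT system

$$
F(x,y)+\nabla q(y)^\top\lambda=0,\qquad 0\le\lambda\perp-q(y)\ge0.\tag{3}
$$

Adam, Henrion and Outrata [1] compared the perturbation mappings $M$ of (1) and $\tilde M$ of (3) under MFCQ. They showed that $M$ may be calm while $\tilde M$ is calm at no multiplier. They also proved that the two calmness properties are equivalent if $q$ is affine or satisfies a full rank condition, which includes linear independence. Gfrerer and Ye [7] gave a convex quadratic example in $\mathbb R^3$ in which the KKT form violates even the Guignard-type condition at every multiplier. They went on to develop optimality conditions that avoid the KKT form [8]. The effect of additional variables on local solutions and on stationarity is studied in [3, 4].

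These works give sufficient conditions and counterexamples for a given reformulation. They do not say exactly when (3) preserves calmness. Nor do they say whether the loss is a defect of (3) at all. In [1, Example 3.1] and in the example in the appendix of [1], the set $\Gamma$ has a smooth boundary, and a better description removes the difficulty. One might hope that a suitable complementarity system, perhaps with many auxiliary variables, always does so.

We answer both questions. All results are local. They concern reformulations of the normal cone that do not depend on $F$, $\pi$ and $\omega$.

1. Under assumption (A) of Section 2.2, which holds under MFCQ and for continuously moving convex sets, a $C^1$ disjunctive reformulation that preserves calmness exists **if and only if the projection onto $\Gamma$ is piecewise $C^1$**. In that case a complementarity system with a unique auxiliary vector suffices (Theorem 4.1).
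2. For a fixed set (2) with a local error bound, the KKT system preserves calmness if and only if a combinatorial condition on active sets holds (Theorem 4.2). This condition is strictly weaker than the constant rank constraint qualification (CRCQ).
3. Under (A), if the tangent cone to the graph of the projection is not polyhedral, no $C^{1,1}$ reformulation guarantees Hölder calmness of an order above $1/2$ (Theorem 4.3).
4. Under MFCQ we evaluate the first criterion for controlled right-hand sides and for analytic data (Section 5).

Piecewise smoothness of projections and solution maps is a classical consequence of constant rank assumptions [12, 13], and it underlies the implicit programming approach to MPECs. By Theorem 4.1 it also marks the exact range in which the complementarity approach can work without loss of calmness.

We write $\|\cdot\|$ for the Euclidean norm and $d(\cdot,E)$ for the distance to $E$, with $d(\cdot,\emptyset)=\infty$. Further, $N_E$ is the limiting normal cone, $a^+$ the positive part, $q_I$ a subvector and $\mathbf 1_I$ the indicator vector of $I$. The letter $C$ denotes constants that may change from line to line.

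## 2 Problem setting and preliminaries

### 2.1 Background from variational analysis

**Definition 2.1** *A multifunction $S$ is calm of order $\theta\in(0,1]$ at $(0,\bar v)\in\operatorname{gph}S$ if $d(v,S(0))\le C\|z\|^\theta$ for all $(z,v)\in\operatorname{gph}S$ near $(0,\bar v)$. For $\theta=1$ it is called calm.*

**Definition 2.2** *A set is polyhedral if it is a finite union of convex polyhedra. A mapping $f$ is $PC^1$ near $\bar\xi$ if, on a neighborhood of $\bar\xi$, it is continuous and $f(\xi)\in\{f_1(\xi),\dots,f_k(\xi)\}$ for finitely many $C^1$ mappings $f_i$.*

For the set (2) let $I(y)=\{i\mid q_i(y)=0\}$. MFCQ holds at $\bar y$ if the active gradients are positively linearly independent. CRCQ holds if $\nabla q_I$ has constant rank near $\bar y$ for each $I\subset I(\bar y)$. Either condition implies the *metric subregularity constraint qualification* (MSCQ)

$$
d(y,\Gamma)\le\kappa\|q(y)^+\|\quad\text{for all } y \text{ near }\bar y,
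$$

see [14, 11]. Besides Hoffman's error bound for linear systems, we use two known facts.

**(F1)** [7, Proposition 4 and Theorem 3]. Suppose the last estimate holds on an open set containing $y\in\Gamma$. Then $y^*\in N_\Gamma(y)$ if and only if

$$
\Lambda(y,y^*):=\{\lambda\ge0\mid\nabla q(y)^\top\lambda=y^*,\ \operatorname{supp}\lambda\subset I(y)\}
$$

is nonempty. In that case it contains a vector with $\|\lambda\|\le\kappa\|y^*\|$.

**(F2)** [16, Chapter VI, Theorem 2]. Every nonempty closed set $E$ has a *regularized distance* $\Delta$ with $d(\cdot,E)\le\Delta\le C\,d(\cdot,E)$. Outside $E$ it is $C^\infty$ and satisfies $\|\nabla\Delta\|\le C$ and $\|\nabla^2\Delta\|\le C/d(\cdot,E)$.

### 2.2 Problem setting

Fix $\bar\zeta=(\bar p,\bar y,\bar y^*)$ with $\bar y^*\in N_{\Gamma(\bar p)}(\bar y)$. For $\xi=(p,w)$ let $P(\xi)$ be the metric projection of $w$ onto $\Gamma(p)$. Our standing assumption is the following.

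**(A)** There is $\gamma>0$ such that, near $\bar\xi:=(\bar p,\bar y+\gamma\bar y^*)$, the mapping $P$ is single-valued, continuous, and Lipschitz in $w$ uniformly in $p$. Moreover,

$$
y^*\in N_{\Gamma(p)}(y)\iff y=P(p,y+\gamma y^*)\qquad\text{for all }(p,y,y^*)\text{ near }\bar\zeta.\tag{4}
$$

An *instance* consists of data $n,\omega,\pi,F$ as in (1) and a point $\bar x\in\omega$ with $\pi(\bar x)=\bar p$ and $F(\bar x,\bar y)=-\bar y^*$. Its perturbation mapping is

$$
M(z):=\{(x,y)\mid x\in\omega,\ z\in F(x,y)+N_{\Gamma(\pi(x))}(y)\}.
$$

In a *projection instance* we have $\omega=\mathbb R$, $\bar x=0$ and $F(x,y)=(y-w(x))/\gamma$, where $(\pi(x),w(x))$ is a $C^\infty$ curve with value $\bar\xi$ at $0$. The lower level then projects $w(x)$ onto $\Gamma(\pi(x))$.

**Definition 2.3** *A reformulation at $\bar\zeta$ consists of a $C^1$ mapping $\Phi(p,y,y^*,u)$, where $u$ has any finite dimension, a polyhedral set $D$, and a vector $\bar u$ with $\Phi(\bar\zeta,\bar u)\in D$, such that near $(\bar\zeta,\bar u)$*

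$$
\Phi(p,y,y^*,u)\in D\ \Longrightarrow\ y^*\in N_{\Gamma(p)}(y).\tag{5}
$$

*It preserves calmness if, in every instance, the calmness of $M$ at $(0,\bar x,\bar y)$ implies the calmness at $(0,\bar x,\bar y,\bar u)$ of*

$$
M_\Phi(z):=\{(x,y,u)\mid x\in\omega,\ \Phi(\pi(x),y,-F(x,y),u)\in z+D\}.
$$

This covers all finite systems of equations, inequalities, complementarity conditions and disjunctions. We do not require a converse of (5), because it follows from the preservation of calmness. From now on calmness always refers to these reference points.

For the set (2) under MSCQ and $\bar\lambda\in\Lambda(\bar y,\bar y^*)$, the KKT system is the reformulation

$$
\Phi(y,y^*,\lambda)=\big(\nabla q(y)^\top\lambda-y^*,\ \lambda,\ q(y)\big),\qquad D=\{0\}\times\operatorname{gph}N_{\mathbb R^s_+},\qquad \bar u=\bar\lambda.\tag{6}
$$

The mappings studied in [1] are

$$
\begin{aligned}
\tilde M(z_1,z_2)&=\{(x,y,\lambda)\mid x\in\omega,\ z_1=F(x,y)+\nabla q(y)^\top\lambda,\ q(y)+z_2\in N_{\mathbb R^s_+}(\lambda)\},\\
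T(z)&=\{(y,\lambda)\mid q(y)-z\in N_{\mathbb R^s_+}(\lambda)\}.
\end{aligned}
$$

For (6), the mapping $M_\Phi$ differs from $\tilde M$ by a sign and by an additional perturbation of $\lambda$. Absorbing that perturbation into $\lambda$ changes the point and $z_1$ by $O(\|z\|)$. Hence $M_\Phi$ and $\tilde M$ are calm of the same orders.

For a general reformulation put $v=(y,u)$, $\bar v=(\bar y,\bar u)$ and

$$
\Psi(\xi,v):=\Phi\big(p,y,(w-y)/\gamma,u\big),\qquad U(\xi):=\{v\mid\Psi(\xi,v)\in D\}.
$$

By (4) and (5),

$$
(y,u)\in U(\xi)\ \Longrightarrow\ y=P(\xi)\qquad\text{near }(\bar\xi,\bar v).\tag{7}
$$

In an instance we write $\xi(x,y):=(\pi(x),y-\gamma F(x,y))$. The constraint in $M_\Phi(z)$ then reads $\Psi(\xi(x,y),y,u)\in z+D$.

### 2.3 Auxiliary results

Both lemmas of this subsection are standard.

**Lemma 2.1** *Assumption (A) holds in the following cases.*

1. *$\Gamma$ is continuous with nonempty closed convex values, and $\gamma>0$ is arbitrary.*
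2. *$\Gamma(p)=\{y\mid q(p,y)\le0\}$ with $q\in C^2$, one has $d(y,\Gamma(p))\le\kappa\|q(p,y)^+\|$ near $(\bar p,\bar y)$, and $\gamma$ is small.*

The second case covers MFCQ with respect to $y$ [14], and fixed sets under MSCQ.

*Proof.* For the first case see [15, Propositions 4.9 and 6.17].

In the second case, (F1) and Taylor's formula give $c,\varepsilon>0$ such that $\langle b,y'-y\rangle\le c\|b\|\|y'-y\|^2$ whenever $p$ is near $\bar p$, the points $y,y'\in\Gamma(p)$ lie within $\varepsilon$ of $\bar y$, and $b\in N_{\Gamma(p)}(y)$. Suppose $w-y$ and $w'-y'$ are normals at such points, of length at most $1/(4c)$. Adding the two inequalities gives $\|y-y'\|\le2\|w-w'\|$.

Let $\gamma\|\bar y^*\|<\min\{\varepsilon/3,1/(4c)\}$. Since $d(\bar y,\Gamma(p))\to0$, this estimate applies to all nearest points for $\xi$ near $\bar\xi$. It gives uniqueness, Lipschitz continuity in $w$, and (4). If $\xi_k\to\xi$, the error bound gives $d(P(\xi),\Gamma(p_k))\to0$. So every cluster point of $P(\xi_k)$ is a nearest point for $\xi$, which proves continuity. □

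**Lemma 2.2** *Put $R(x,y):=\|y-P(\xi(x,y))\|$. Then $M$ is calm if and only if $d((x,y),M(0))\le C\,R(x,y)$ for all $(x,y)$ near $(\bar x,\bar y)$ with $x\in\omega$. In particular, $M$ is calm in every projection instance.*

*Proof.* For $y'=P(\xi(x,y))$ we have $(x,y')\in M(z)$ with $z=F(x,y')-F(x,y)+(y-y')/\gamma$. As $\|z\|\le CR(x,y)$, calmness implies the estimate. Conversely, if $(x,y)\in M(z)$, then (4) gives $y=P(\xi(x,y)+(0,\gamma z))$, so $R(x,y)\le C\|z\|$.

In a projection instance $\xi(x,y)$ does not depend on $y$, and $(x,y')\in M(0)$. □

## 3 Relations of calmness properties of $M$ and $M_\Phi$

### 3.1 A uniform error bound

We first express the preservation of calmness by one estimate:

$$
d(v,U(\xi))\le C\,d(\Psi(\xi,v),D)^\theta\qquad\text{for all }(\xi,v)\text{ near }(\bar\xi,\bar v).\tag{R$_\theta$}
$$

For $\theta=1$ this is *Robinson stability* in the terminology of [6].

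**Lemma 3.1** *If $M_\Phi$ is calm in every projection instance, then* (R$_1$) *holds. If in every projection instance it is calm of some order above $1/2$, then* (R$_\theta$) *holds for some $\theta>1/2$.*

*Proof.* Put $\theta_k=1$ in the first case and $\theta_k=\frac12+\frac1{2k}$ in the second. If the conclusion fails, there are points $(\xi_k,v_k)$ within $e^{-k^2}$ of $(\bar\xi,\bar v)$ such that

$$
d(v_k,U(\xi_k))>k\rho_k^{\theta_k},\qquad\rho_k:=d(\Psi(\xi_k,v_k),D)=O(e^{-k^2}).\tag{8}
$$

Choose $\chi\in C^\infty(\mathbb R)$ with support in $(1,3)$ and $\chi=1$ on $[\frac32,\frac52]$. The curve

$$
c(x)=\bar\xi+\sum_k\chi(4^kx)(\xi_k-\bar\xi)
$$

is $C^\infty$. It equals $\xi_k$ on the interval of radius $4^{-k}/2$ around $x_k=2\cdot4^{-k}$.

In the associated projection instance, $M_\Phi$ is calm of an order $\theta$ with $\theta\ge\theta_k$ for large $k$. Hence some $(x,v)\in M_\Phi(0)$ lies within $C\rho_k^\theta=o(4^{-k})$ of $(x_k,v_k)$. Then $c(x)=\xi_k$, so $v\in U(\xi_k)$. This contradicts (8) for large $k$. □

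**Proposition 3.1** *A reformulation preserves calmness if and only if* (R$_1$) *holds. In that case, in every instance:*

1. *$M$ is calm if and only if $M_\Phi$ is calm;*
2. *$(\bar x,\bar y)$ is a local minimizer of $\varphi$ on $M(0)$ if and only if $(\bar x,\bar y,\bar u)$ is one on $M_\Phi(0)$.*

*Proof.* Necessity of (R$_1$) follows from Lemmas 2.2 and 3.1.

Assume (R$_1$). Taking $v=\bar v$ and using (7), we obtain for all $\xi$ near $\bar\xi$ a vector $u(\xi)$ with

$$
(P(\xi),u(\xi))\in U(\xi),\qquad\|u(\xi)-\bar u\|\le C\|\xi-\bar\xi\|.\tag{9}
$$

Together with (5), this proves statement 2.

Let $M$ be calm, and let $(x,y,u)\in M_\Phi(z)$ be near the reference point. By (R$_1$) and (7), $R(x,y)\le C\|z\|$. Lemma 2.2 gives $(x',y')\in M(0)$ within $C\|z\|$ of $(x,y)$. For $\xi'=\xi(x',y')$ we then have $d(\Psi(\xi',y',u),D)\le C\|z\|$. A second use of (R$_1$) gives $(y'',u')\in U(\xi')$ with $\|u'-u\|\le C\|z\|$. By (7), $y''=P(\xi')=y'$. Thus $(x',y',u')\in M_\Phi(0)$, and $M_\Phi$ is calm.

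Conversely, let $M_\Phi$ be calm. Take $(x,y)$ near $(\bar x,\bar y)$ with $x\in\omega$, and put $\xi=\xi(x,y)$. By (9), $d(\Psi(\xi,y,u(\xi)),D)\le CR(x,y)$. Hence a point of $M_\Phi(0)$ lies within $CR(x,y)$ of $(x,y,u(\xi))$. By (5), its first two components belong to $M(0)$. Lemma 2.2 shows that $M$ is calm. □

### 3.2 Error bounds and piecewise smoothness

The next result is an implicit function theorem in which the error bound takes the place of a rank assumption.

**Proposition 3.2** *Under* (R$_1$) *there are finitely many $C^1$ mappings $v^1,\dots,v^N$ with $v^j(\bar\xi)=\bar v$ such that, for each $\xi$ near $\bar\xi$, at least one $v^j(\xi)$ belongs to $U(\xi)$.*

*Proof.* After a translation, $\bar v=0$. Describe the convex pieces of $D$ by affine inequalities $\ell_j\le0$. Put $g_j=\ell_j\circ\Psi$ and $b_j=\nabla_vg_j(\bar\xi,0)$, and let $e_i$ be the unit vectors of the $v$-space.

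Only finitely many proper subspaces $V$ are spanned by some of the vectors $b_j$ and $e_i$. For each of them fix a unit vector $h^V\perp V$. Choose weights $c_i>0$ outside a finite union of hyperplanes, so that for some $\delta>0$

$$
\Big|\sum_i\pm c_ih^V_i\Big|\ge\delta\qquad\text{for all }V\text{ and all choices of signs.}\tag{10}
$$

Put $|v|_c=\sum_ic_i|v_i|$. For $\xi$ near $\bar\xi$, let $v$ minimize this norm over the closed set $U(\xi)$. By (R$_1$), such a point exists and tends to $0$ as $\xi\to\bar\xi$.

Let $V$ be spanned by the $b_j$ with $g_j(\xi,v)=0$ and the $e_i$ with $v_i=0$. We claim that $V$ is the whole space when $\xi$ is close to $\bar\xi$.

Suppose it is not. Then $h^V_i=0$ whenever $v_i=0$. By (10), one of the vectors $h=\pm h^V$ satisfies

$$
|v+th|_c\le|v|_c-\delta t\qquad\text{for small }t>0.
$$

Take a convex piece of $D$ containing $\Psi(\xi,v)$. Its inactive inequalities remain valid at $v+th$ for small $t$. For the active ones, $\langle b_j,h\rangle=0$ gives $g_j(\xi,v+th)\le\varepsilon t$, where $\varepsilon\to0$ as $\xi\to\bar\xi$. Hoffman's bound and (R$_1$) yield $v'\in U(\xi)$ with

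$$
|v'|_c\le|v|_c-\delta t+C\varepsilon t.
$$

For $C\varepsilon<\delta$ this contradicts minimality, and the claim follows.

Hence $v$ solves a square subsystem of the equations $g_j(\xi,v)=0$, $v_i=0$ whose Jacobian in $v$ is nonsingular at $(\bar\xi,0)$. For $\xi$ close to $\bar\xi$, continuity shows that this subsystem is also solved by $(\bar\xi,0)$. There are finitely many such subsystems, and each has a locally unique $C^1$ solution $v^j(\xi)$. □

For the converse direction we need a representation of $PC^1$ functions. Max-min representations are known under affine independence of the active gradients [2]. We make no such assumption, but we allow new selection functions. The function $G$ below is taken from the mixing lemma of Veselý and Zajíček [17].

**Proposition 3.3** *A real function that is $PC^1$ near $\bar\xi$ is, near $\bar\xi$, the difference of two maxima of finitely many $C^1$ functions.*

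*Proof.* Let $f$ be a continuous selection of $f_1,\dots,f_k$ on a closed ball $X$ around $\bar\xi$. Let $\eta$ be a continuous nondecreasing modulus of continuity for all $\nabla f_i$ on $X$. Put

$$
f_{ab}=f_a-f_b,\qquad G=\sum_{a<b}|f_{ab}|.
$$

Then $G$ is a finite maximum of $C^1$ functions. We show the same for $f+G$.

For $\nu=(i,\sigma)$ with $\sigma_{ab}\in\{-1,0,1\}$ define

$$
X_\nu=\{\xi\in X\mid f(\xi)=f_i(\xi),\ \operatorname{sign}f_{ab}(\xi)=\sigma_{ab}\ \text{for }a<b\},\qquad H_\nu=f_i+\sum_{a<b}\sigma_{ab}f_{ab}.
$$

Keep only those $\nu$ with $X_\nu\neq\emptyset$. These sets cover $X$, and $f+G=H_\nu$ on $X_\nu$.

Let $\xi\in X_\nu$, $\xi'\in X$ and $t=\|\xi'-\xi\|$. If $f_{ab}$ has a zero on the segment $[\xi,\xi']$, then

$$
\sigma_{ab}f_{ab}(\xi')\le2t\eta(t).\tag{11}
$$

This is trivial for $\sigma_{ab}=0$. Otherwise $\sigma_{ab}f_{ab}$ is positive at $\xi$ and vanishes later on the segment. Its derivative along the segment is therefore negative somewhere, and hence at most $2\eta(t)$ everywhere. Integrating from the zero gives (11).

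The closed sets $\{f=f_a\}$ cover the segment, which is connected. So there is a chain of distinct indices from $i$ to an index active at $\xi'$ in which consecutive functions agree somewhere on the segment. Summing along the chain and using (11), we get

$$
f_i(\xi')-f(\xi')\le\sum_{a<b}\big(|f_{ab}(\xi')|-\sigma_{ab}f_{ab}(\xi')\big)+2kt\eta(t),
$$

because every summand is nonnegative. With $d_\nu=d(\cdot,X_\nu)$ it follows that

$$
f+G\ge H_\nu-2k\,d_\nu\,\eta(d_\nu)\quad\text{on }X.
$$

Let $\Delta_\nu$ be a regularized distance to $\operatorname{cl}X_\nu$, and put $\psi_\nu=2k\int_0^{2\Delta_\nu}\eta(t)\,dt$. Then $\psi_\nu\ge2k\,d_\nu\,\eta(d_\nu)$, and $\psi_\nu=0$ on $X_\nu$. Moreover, $\psi_\nu=o(d_\nu)$, and $\nabla\psi_\nu=4k\,\eta(2\Delta_\nu)\nabla\Delta_\nu\to0$ as $d_\nu\to0$. So $\psi_\nu$ is $C^1$, and

$$
f+G=\max_\nu\,(H_\nu-\psi_\nu)\quad\text{on }X.\qquad\square
$$

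### 3.3 Active sets and complementarity constraints

In this subsection $\Gamma$ is the fixed set (2) and MSCQ holds. As in [1], we drop inactive constraints and assume $q(\bar y)=0$. Let $A=\nabla q(\bar y)$, with rows $a_i$, and put

$$
K=\{h\mid Ah\le0,\ \langle\bar y^*,h\rangle=0\},\qquad J(h)=\{i\mid a_ih=0\},\qquad\mathcal J=\{J(h)\mid h\in K\}.
$$

Thus $\mathcal J$ consists of the active sets that occur in the critical cone $K$. Each of them contains the support of every $\bar\lambda\in\Lambda(\bar y,\bar y^*)$.

**Definition 3.1** *The active set condition (ASC) holds at $(\bar y,\bar y^*)$ if $I(y)\in\mathcal J$ for all $(y,y^*)\in\operatorname{gph}N_\Gamma$ near $(\bar y,\bar y^*)$.*

For each $J\in\mathcal J$ fix $h_J\in K$ with $J(h_J)=J$ and $\|h_J\|\le1$. Choose $\delta>0$ such that $a_ih_J\le-\delta$ whenever $i\notin J$. For an index set $I$ let

$$
\Gamma_I=\{y\in\Gamma\mid q_I(y)=0\},\qquad r_I(y)=\sum_{i\in I}|q_i(y)|+\sum_{i\notin I}q_i(y)^+.
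$$

**Lemma 3.2** *Let $\theta\in(\frac12,1]$, and suppose $d(y,\Gamma_J)\le C\,r_J(y)^\theta$ for all $J\in\mathcal J$ and all $y$ near $\bar y$. Then:*

1. *$\operatorname{rank}\nabla q_J(y)=\operatorname{rank}A_J$ for all $J\in\mathcal J$ and all $y\in\Gamma_J$ near $\bar y$;*
2. *the assumed estimates hold with $\theta=1$;*
3. *ASC holds.*

*Proof.* 1. Let $\varrho=\operatorname{rank}A_J$. Suppose $y_k\to\bar y$ in $\Gamma_J$ and the $(\varrho+1)$-st singular value $\sigma_k$ of $\nabla q_J(y_k)$ is positive. Then $\sigma_k\to0$.

Let $V_k$ be the orthogonal complement of the first $\varrho$ right singular vectors. We have $V_k\to\ker A_J$, and $\|\nabla q_J(y_k)h\|\le\sigma_k\|h\|$ on $V_k$. Choose unit vectors $\mu_k$ and $e_k\in V_k$ with $\nabla q_J(y_k)^\top\mu_k=\sigma_ke_k$.

Fix $\beta>0$ with $\beta\|a_i\|\le\delta/2$ for all $i$. Define $h_k$ by adding $\pm\beta e_k$ to the projection of $h_J$ onto $V_k$, with the sign chosen so that $|\langle e_k,h_k\rangle|\ge\beta$. Fix $\tau>0$ and put $t_k=\tau\sigma_k$.

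For large $k$, the constraints outside $J$ decrease along $h_k$. Hence $r_J(y_k+t_kh_k)=O(\sigma_k^2)$. Since $2\theta>1$, there are points $y_k'=y_k+t_k(h_k+o(1))$ in $\Gamma_J$. Expanding $\mu_k^\top q_J(y_k')=0$ at $y_k$ gives

$$
t_k\sigma_k(\beta-o(1))\le Ct_k^2,
$$

with $C$ independent of $\tau$. Thus $\beta\le C\tau$, which is false for small $\tau$.

By statement 1, $\ker\nabla q_J(y)\to\ker A_J$ as $y\to\bar y$ in $\Gamma_J$, and the nonzero singular values stay away from zero. In particular, for $y\in\Gamma_J$ near $\bar y$, the projection $h_J(y)$ of $h_J$ onto this kernel satisfies

$$
\nabla q_J(y)h_J(y)=0,\qquad\nabla q_i(y)h_J(y)\le-\delta/2\quad(i\notin J).\tag{12}
$$

2. Let $\hat y$ be a point of $\Gamma_J$ nearest to $y$, and let $b=y-\hat y$. If $h$ lies in the linearized cone of $\Gamma_J$ at $\hat y$, then $r_J(\hat y+th)=O(t^2)$. So $h$ is tangent to $\Gamma_J$, and $\langle b,h\rangle\le0$. By Farkas' lemma, $b=\nabla q(\hat y)^\top\mu$ with $\operatorname{supp}\mu\subset I(\hat y)$ and $\mu_i\ge0$ for $i\notin J$.

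Multiplying by $h_J(\hat y)$ gives $\sum_{i\notin J}\mu_i\le C\|b\|$. Choosing $\mu_J$ of least norm, we obtain $\|\mu\|\le C\|b\|$. Therefore

$$
\|b\|^2=\mu^\top\nabla q(\hat y)b\le\mu^\top q(y)+C\|b\|^3\le C\|b\|\,r_J(y)+C\|b\|^3.
$$

This gives $\|b\|\le Cr_J(y)$ for $y$ near $\bar y$.

3. Suppose $(y_k,y_k^*)\to(\bar y,\bar y^*)$ in $\operatorname{gph}N_\Gamma$ with $I(y_k)=I\notin\mathcal J$. Take $h$ in the relative interior of $K_I=\{h'\in K\mid A_Ih'=0\}$, and put $J=J(h)$. Then $A_J$ vanishes on $K_I$, and $J\supsetneq I$. In particular $y_k\notin\Gamma_J$.

Let $\hat y_k$ be a point of $\Gamma_J$ nearest to $y_k$. Passing to a subsequence, we may assume $(y_k-\hat y_k)/\|y_k-\hat y_k\|\to e$. Then $A_Je\le0$ and $A_Ie=0$. By (F1), $\bar y^*$ is a combination of the $a_i$ with $i\in I$, so $\langle\bar y^*,e\rangle=0$.

Hence $h+te\in K_I$ for small $t>0$, which forces $A_Je=0$. Thus $r_J(y_k)=o(\|y_k-\hat y_k\|)$, contradicting statement 2. □

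**Lemma 3.3** *Let ASC hold, $\bar\lambda\in\Lambda(\bar y,\bar y^*)$ and $I\supset\operatorname{supp}\bar\lambda$. Then $d(y,\Gamma_I)\le C\,r_I(y)$ near $\bar y$.*

*Proof.* By MSCQ and the Lipschitz continuity of $r_I$, it suffices to consider $y\in\Gamma$. Fix a small $t>0$, and put $\mu=\bar\lambda+t\mathbf 1_I$ and $\varepsilon=t\delta/2$. Let $y'$ minimize

$$
-\mu^\top q(\cdot)+\varepsilon\|\cdot-y\|\quad\text{over }\Gamma.
$$

Both terms are nonnegative on $\Gamma$. So $y'$ exists, and $\varepsilon\|y'-y\|\le-\mu^\top q(y)\le Cr_I(y)$. It remains to show $y'\in\Gamma_I$.

By optimality, $y^*:=\nabla q(y')^\top\mu+\varepsilon b\in N_\Gamma(y')$ for some $b$ with $\|b\|\le1$. If $t$ is small and $y$ is close to $\bar y$, ASC gives $J:=I(y')\in\mathcal J$. By (F1), $\langle y^*,h_J\rangle\to0$ as $y\to\bar y$. On the other hand,

$$
\langle y^*,h_J\rangle\le t\sum_{i\in I}a_ih_J+\varepsilon+o(1).
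$$

The right-hand side is at most $-t\delta/2+o(1)$ unless $I\subset J$. Hence $I\subset J$ for $y$ near $\bar y$. □

**Lemma 3.4** *Let ASC hold and $\bar\lambda\in\Lambda(\bar y,\bar y^*)$. For all $(y,y^*)\in\operatorname{gph}N_\Gamma$ near $(\bar y,\bar y^*)$ and all $\lambda\ge0$ near $\bar\lambda$,*

$$
d(\lambda,\Lambda(y,y^*))\le C\,\|\nabla q(y)^\top\lambda-y^*\|.
$$

*Proof.* Lemma 3.3 shows that Lemma 3.2 applies. Denote the norm on the right by $\rho$. Put $J=I(y)\in\mathcal J$ and $I_+=\operatorname{supp}\bar\lambda\subset J$.

Since $\langle y^*,h_J(y)\rangle=0$, relation (12) gives $\sum_{i\notin J}\lambda_i\le C\rho$. We may therefore assume $\operatorname{supp}\lambda\subset J$ and work in $\mathbb R^J$. Let $\lambda'$ be the projection of $\lambda$ onto the nonempty polyhedron

$$
\{\mu\in\mathbb R^J\mid\nabla q_J(y)^\top\mu=y^*,\ \mu_i\ge0\ \text{for }i\in J\setminus I_+\}.
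$$

Put $e=\lambda-\lambda'$ and $E=I_+\cup\operatorname{supp}\lambda'$. The optimality conditions of this projection say that the system

$$
\nabla q_i(y)h=e_i\quad(i\in E),\qquad\nabla q_i(y)h\ge e_i\quad(i\in J\setminus E)\tag{13}
$$

is solvable. Let $h$ be its solution of least norm. As $e_i=\lambda_i\ge0$ on $J\setminus E$, we have

$$
\|e\|^2\le\langle\nabla q_J(y)^\top e,h\rangle\le\rho\|h\|.
$$

We claim that $\|h\|\le C\|e\|$. Otherwise there are sequences with $y_k\to\bar y$, fixed $J$ and $E$, $e_k/\|h_k\|\to0$ and $h_k/\|h_k\|\to\hat h$. Then $A_E\hat h=0$ and $A_J\hat h\ge0$.

Since $E\supset I_+$, the vector $h_J-t\hat h$ lies in $K$ for small $t>0$. Thus $J'=\{i\in J\mid a_i\hat h=0\}$ belongs to $\mathcal J$, and $y_k\in\Gamma_{J'}$. Lemma 3.2 gives vectors $\hat h_k\to\hat h$ in $\ker\nabla q_{J'}(y_k)$.

For large $k$, the inequalities (13) with $i\in J\setminus J'$ are strict at $h_k$, and $\langle h_k,\hat h_k\rangle>0$. So $h_k-t\hat h_k$ is a shorter solution for small $t>0$. This contradiction proves the claim.

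It follows that $\|e\|\le C\rho$. Near the reference point this gives $\lambda_i'>0$ on $I_+$, so $\lambda'\in\Lambda(y,y^*)$. □

## 4 Main results

**Theorem 4.1** *Under (A), the following statements are equivalent.*

1. *Some reformulation at $\bar\zeta$ preserves calmness.*
2. *The projection $P$ is $PC^1$ near $\bar\xi$.*
3. *There are $C^1$ mappings $g,\tilde g$, a matrix $B$ and a lower triangular matrix $L$ with unit diagonal such that*
$$
y=g(\xi)+Bu,\qquad0\le u\perp Lu+\tilde g(\xi)\ge0,\qquad\text{where }\xi=(p,y+\gamma y^*),\tag{14}
$$
*is a calmness-preserving reformulation. Near $\bar\zeta$ it has a solution $u$ exactly when $y^*\in N_{\Gamma(p)}(y)$, and this solution is unique.*

*If these statements fail, then for every reformulation there is a projection instance in which $M$ is calm and $M_\Phi$ is not.*

We comment on the result before proving it. In the negative case, the loss occurs already with one unconstrained control and with $F,\pi\in C^\infty$, whatever the number of auxiliary variables. In the positive case, Proposition 3.1 shows that (14) is equivalent to (1) with respect to both calmness and local optimality at the reference point. We do not claim that the two M-stationarity conditions coincide. The mappings in (14) involve regularized distances and in general have no closed form.

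*Proof.* 1 ⇒ 2. Proposition 3.1 gives (R$_1$). By Proposition 3.2 and (7), $P(\xi)$ is the $y$-component of one of finitely many $C^1$ mappings $v^j(\xi)$. By (A), $P$ is continuous.

2 ⇒ 3. By Proposition 3.3, each component of $P$ is locally a difference of two functions of the form $\max\{g_0,\dots,g_k\}$. After a cutoff, the $g_j$ are globally defined. Such a maximum equals $g_0+u_1+\dots+u_k$, where the $u_j$ are determined successively by

$$
0\le u_j\perp u_1+\dots+u_j+g_0-g_j\ge0.
$$

Stacking these systems gives (14). Its complementarity part has a unique solution $u(\xi)$, and $P(\xi)=g(\xi)+Bu(\xi)$ near $\bar\xi$. By (4), it is a reformulation with $\bar u=u(\bar\xi)$ and has the stated solvability property.

Let $\rho=d(\Psi(\xi,y,u),D)$ be the residual of (14). Then, for every $j$,

$$
\Big|u_j-\Big(-\tilde g_j(\xi)-\sum_{i<j}L_{ji}u_i\Big)^+\Big|=\big|\min\{u_j,(Lu+\tilde g(\xi))_j\}\big|\le\rho.
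$$

Induction on $j$ gives $\|u-u(\xi)\|\le C\rho$, and hence $\|y-P(\xi)\|\le C\rho$. This is (R$_1$), so Proposition 3.1 applies.

The implication 3 ⇒ 1 is trivial. If statement 1 fails, no reformulation satisfies (R$_1$), and Lemmas 3.1 and 2.2 give the last assertion. □

We now turn to the KKT form.

**Theorem 4.2** *Let $\Gamma$ be the fixed set (2) with $q(\bar y)=0$, let MSCQ hold at $\bar y$, and put $\Lambda=\Lambda(\bar y,\bar y^*)$. The following statements are equivalent.*

1. *ASC holds at $(\bar y,\bar y^*)$.*
2. *For every instance and every $\bar\lambda\in\Lambda$, $M$ is calm at $(0,\bar x,\bar y)$ if and only if $\tilde M$ is calm at $(0,0,\bar x,\bar y,\bar\lambda)$.*
3. *$T$ is calm at $(0,\bar y,\bar\lambda)$ for every $\bar\lambda\in\Lambda$.*
4. *$T$ is calm of some order $\theta>1/2$ at $(0,\bar y,\bar\lambda)$ for some $\bar\lambda\in\Lambda$.*

*These statements hold under CRCQ. If they fail, then for $F(x,y)=x$ and $\omega=\mathbb R^m$ the mapping $M$ is calm, while $\tilde M$ is not calm of any order above $1/2$ at any multiplier.*

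*Proof.* 1 ⇒ 2. By Proposition 3.1, it suffices to verify (R$_1$) for (6). Let $(w,y,\lambda)$ be near the reference point, with residual $\rho$. Choose $(\tilde\lambda,\tilde q)\in\operatorname{gph}N_{\mathbb R^s_+}$ within $\rho$ of $(\lambda,q(y))$. Then $I=\operatorname{supp}\tilde\lambda$ contains $\operatorname{supp}\bar\lambda$, and $r_I(y)\le C\rho$.

Lemma 3.3 gives $\hat y\in\Gamma_I$ within $C\rho$ of $y$. By (4), $\hat y=P(\hat w)$ for $\hat w=\hat y+\gamma\nabla q(\hat y)^\top\tilde\lambda$, and $\|\hat w-w\|\le C\rho$. So $y'=P(w)$ lies within $C\rho$ of $y$. Lemma 3.4, applied to $\tilde\lambda$, gives $\lambda'\in\Lambda(y',(w-y')/\gamma)$ within $C\rho$ of $\lambda$. As $(y',\lambda')\in U(w)$, (R$_1$) holds.

2 ⇒ 3. For $F(x,y)=x$ and $\omega=\mathbb R^m$, the mapping $M$ is calm, because $(x,y)\in M(z)$ implies $(x-z,y)\in M(0)$. If $(y,\lambda)\in T(z)$, then $(-\nabla q(y)^\top\lambda,y,\lambda)\in\tilde M(0,-z)$. Moreover, $\tilde M(0,0)$ projects into $T(0)$. Hence calmness of any order passes from this $\tilde M$ to $T$. Once the equivalences are established, this also proves the last assertion.

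3 ⇒ 4 is trivial.

4 ⇒ 1. For $J\in\mathcal J$ put $\lambda=\bar\lambda+t\mathbf 1_J$ with a small fixed $t>0$. Then $(y,\lambda)\in T(z)$ for some $z$ with $\|z\|\le r_J(y)$. For $y$ near $\bar y$ we obtain $(y',\lambda')\in T(0)$ within $Cr_J(y)^\theta<t$ of $(y,\lambda)$. Thus $\lambda'_J>0$ and $y'\in\Gamma_J$. Lemma 3.2 gives ASC.

Finally, under CRCQ each system defining $\Gamma_J$ has a linear error bound [11]. Lemma 3.2 again gives ASC. □

**Corollary 4.1** *In the setting of Theorem 4.2, let ASC hold, let $(\bar x,\bar y)$ be a local solution of (1), and let $M$ be calm. Then the M-stationarity conditions of the KKT form, as stated in* [1, Theorem 2.2], *hold for every $\bar\lambda\in\Lambda$.*

*Proof.* The point $(\bar x,\bar y,\bar\lambda)$ is a local solution of the KKT form, and $\tilde M$ is calm there. These are the hypotheses of the cited theorem. □

Under MFCQ and CRCQ, [1, Theorem 4.3] gives these conditions for some multiplier only. The next example shows that ASC is strictly weaker than CRCQ.

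**Example 4.1** In $\mathbb R^4$ let $\bar y=\bar y^*=0$, and consider the three pairs of constraints

$$
y_1+y_3^2\le y_4,\quad-y_1\le y_4;\qquad\pm y_2\le y_4;\qquad\pm y_3\le y_4.
$$

MFCQ holds. The first four gradients have rank 3 at the origin and rank 4 when $y_3\neq0$, so CRCQ fails. At a nonzero feasible point near the origin, at most one constraint of each pair is active. Every such index set equals $J(h)$ for some $h\in\{-1,0,1\}^3\times\{1\}$, and $I(0)=J(0)$. Hence ASC holds. △

**Remark 4.1** By Theorem 4.2, the calmness of $T$ does not depend on the multiplier. It therefore cannot be tested on the single index set $\operatorname{supp}\bar\lambda$, as is done in Lemma 3.2 of the preprint [1]. For example, take $q=(y_1^2-y_2,-y_2)$ and $\bar\lambda=(1,0)$. The points $y=(t,0)$, $\lambda=(1-t,t)$ have residual $t^2$ and, for small $t>0$, distance at least $t$ from $T(0)$.

The exponent $1/2$ is also a barrier for general reformulations.

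**Theorem 4.3** *Assume (A).*

1. *Suppose the tangent cone to $\operatorname{gph}P$ at $(\bar\xi,\bar y)$ is not polyhedral. Then for every reformulation with $\Phi\in C^{1,1}$ there is a projection instance in which $M_\Phi$ is not calm of any order above $1/2$.*
2. *If $P$ is Lipschitz near $\bar\xi$, there is a $C^{1,1}$ reformulation for which $M_\Phi$ is calm of order $1/2$ whenever $M$ is calm.*

*Proof.* 1. Otherwise Lemma 3.1 gives (R$_\theta$) with $\theta>1/2$. Let $T_D$ be the tangent cone to $D$ at $\Psi(\bar\xi,\bar v)$, and put $\mathcal C=\nabla\Psi(\bar\xi,\bar v)^{-1}(T_D)$. The projection $\mathcal C'$ of $\mathcal C$ onto the $(\xi,y)$-space is polyhedral. We show that it equals the tangent cone to $\operatorname{gph}P$.

For $(\dot\xi,\dot y,\dot u)\in\mathcal C$, the residual at $(\bar\xi,\bar v)+t(\dot\xi,\dot y,\dot u)$ is $O(t^2)$. By (R$_\theta$) and (7), $P(\bar\xi+t\dot\xi)=\bar y+t\dot y+O(t^{2\theta})$. So $(\dot\xi,\dot y)$ is tangent.

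Conversely, let $t=\|\xi-\bar\xi\|$ be small. By (R$_\theta$), there is $v=(P(\xi),u)\in U(\xi)$ with $\|v-\bar v\|=O(t^\theta)$. By Taylor's formula and Hoffman's bound, $(\xi-\bar\xi,v-\bar v)$ lies within $O(t^{2\theta})=o(t)$ of $\mathcal C$. Hence every tangent vector belongs to $\mathcal C'$. This contradicts the hypothesis.

2. Let $\Delta$ be a regularized distance to the graph of $P$ over a small closed ball around $\bar\xi$. Take $\Psi(\xi,y)=\Delta(\xi,y)^2$ and $D=\{0\}$, without auxiliary variables. By (F2), $\Psi\in C^{1,1}$. Lipschitz continuity gives $\|y-P(\xi)\|\le C\Psi(\xi,y)^{1/2}$, and Lemma 2.2 completes the proof. □

For a fixed set under MSCQ, the tangent cone in statement 1 can be computed from $\bar y^*$ and the first two derivatives of $q$ at $\bar y$, see [8, Theorem 3].

## 5 MPECs with structured lower level sets

### 5.1 Controlled right-hand sides

In many bilevel programs the upper level sets the right-hand sides of the lower level constraints. Theorem 4.1 then becomes a rank test. The sufficiency argument below is that of [12, 13].

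**Theorem 5.1** *Let $\Gamma(p)=\{y\mid q(y)\le p\}$ with $q\in C^2$ and $q(\bar y)=\bar p=0$, and let MFCQ hold at $\bar y$. A calmness-preserving reformulation at $(0,\bar y,\bar y^*)$ exists if and only if $\nabla q_I$ has constant rank near $\bar y$ for every index set $I$ with*

$$
\bar y^*\in\operatorname{cone}\{\nabla q_i(\bar y)^\top\mid i\in I\}.\tag{15}
$$

*In particular, one exists for every $\bar y^*\in N_{\Gamma(0)}(\bar y)$ if and only if CRCQ holds at $\bar y$.*

*Proof.* By Lemma 2.1, we may take $\gamma$ as small as needed.

Assume the rank condition. Let $y=P(p,w)$, with active set $I$. By (F1), $I$ satisfies (15) once $(p,w)$ is close to $\bar\xi$. Choose $I'\subset I$ such that the rows of $\nabla q_{I'}(\bar y)$ form a basis of the row space of $\nabla q_I(\bar y)$. By constant rank, there is $\mu$ with

$$
y+\gamma\nabla q_{I'}(y)^\top\mu=w,\qquad q_{I'}(y)=p_{I'}.
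$$

This $\mu$ is close to the unique solution $\bar\mu$ of $\nabla q_{I'}(\bar y)^\top\bar\mu=\bar y^*$. For small $\gamma$, the Jacobian of the system in $(y,\mu)$ is nonsingular at $(\bar y,\bar\mu)$. There are finitely many sets $I'$, so $P$ is $PC^1$ by the implicit function theorem. Theorem 4.1 applies.

Conversely, let a calmness-preserving reformulation exist. Then $P$ is $PC^1$, and hence Lipschitz near $\bar\xi$ with some modulus $\kappa$. Let $I$ satisfy (15), with a multiplier $\lambda$ supported in $I$. Put $\mu=\lambda+t\mathbf 1_I$ for a small fixed $t>0$. For small $\gamma$ and $y$ near $\bar y$, the matrix

$$
Q=\mathrm{Id}+\gamma\sum_i\mu_i\nabla^2q_i(y)
$$

is positive definite.

Let $V=\ker\nabla q_I(y)$ and $e\perp V$. Choose $h\in e+V$ with $Qh\perp V$, and then $\nu$ supported in $I$ with $Qh+\gamma\nabla q(y)^\top\nu=0$. Define

$$
y(\tau)=y+\tau h,\qquad w(\tau)=y(\tau)+\gamma\nabla q(y(\tau))^\top(\mu+\tau\nu),
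$$

and put $p_i(\tau)=q_i(y(\tau))$ for $i\in I$ and $p_i(\tau)=t$ otherwise. By (4), $y(\tau)=P(p(\tau),w(\tau))$ for small $\tau$. Since $w'(0)=0$, we get

$$
\|e\|\le\|h\|\le\kappa\|p'(0)\|=\kappa\|\nabla q_I(y)e\|.
$$

So the nonzero singular values of $\nabla q_I(y)$ are at least $1/\kappa$ near $\bar y$, and the rank is locally constant.

For $\bar y^*=0$ every index set satisfies (15), which gives the last assertion. □

### 5.2 Fixed sets with analytic data

We use basic properties of bounded subanalytic sets and mappings [5]. We also use Kurdyka's theorem [9]: a bounded subanalytic set is a finite union of subanalytic manifolds in each of which any two points $\xi,\xi'$ are joined by an arc of length at most $C\|\xi-\xi'\|$.

**Lemma 5.1** *Let $P$ be subanalytic and Lipschitz on a closed ball around $\bar\xi$, and $C^1$ on an open dense subanalytic subset $O$. If $\nabla P|_O$ has finitely many cluster values at each point of the ball, then $P$ is $PC^1$ near $\bar\xi$.*

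*Proof.* Apply Kurdyka's theorem to $O$. The closures of the open pieces cover the ball. Let $W$ be one of these pieces.

Suppose $\nabla P|_W$ has two cluster values at a point. The corresponding sequences can be joined by arcs in $W$ that shrink to this point. Along these arcs $\nabla P$ is continuous and bounded, which produces infinitely many cluster values. So $\nabla P|_W$ extends continuously to $\operatorname{cl}W$.

Integration along the arcs now gives $P(\xi')-P(\xi)-\nabla P(\xi)(\xi'-\xi)=o(\|\xi'-\xi\|)$ uniformly on $W$, and hence on $\operatorname{cl}W$. By Whitney's extension theorem, $P|_{\operatorname{cl}W}$ extends to a $C^1$ mapping. □

**Theorem 5.2** *Let $\Gamma\subset\mathbb R^m$ be given by (2) with analytic $q$, and let MFCQ hold at $\bar y$. If $m\le3$, a calmness-preserving reformulation exists for every $\bar y^*\in N_\Gamma(\bar y)$.*

*Proof.* For small $\gamma$, the projection $P$ is subanalytic and Lipschitz near $\bar\xi$. Near $\bar y$, partition $\Gamma$ into finitely many connected subanalytic analytic manifolds $\Sigma$, on each of which $I(y)$ is constant. There is an open dense subanalytic set $O$ on which $P$ is $C^1$ and locally takes values in a single $\Sigma$. We verify the hypothesis of Lemma 5.1 for each $\Sigma$ separately.

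Let $w\in O$ and $y=P(w)\in\Sigma$. Write $w-y=\gamma\nabla q(y)^\top\lambda$, with $\lambda$ supported in $I(y)$ and bounded as in (F1). For $w'$ near $w$ and $y'=P(w')$, the vector $w'-y'-\gamma\nabla q(y')^\top\lambda$ is normal to $\Sigma$ at $y'$. It vanishes at $w'=w$, so differentiation gives

$$
\nabla P(w)=E(E^\top QE)^{-1}E^\top,\qquad Q=\mathrm{Id}+\gamma\sum_i\lambda_i\nabla^2q_i(y).\tag{16}
$$

Here the columns of $E$ form an orthonormal basis of the tangent space of $\Sigma$ at $y$. For small $\gamma$, the matrix $Q$ is uniformly positive definite.

If $\dim\Sigma$ is $0$ or $m$, then $\nabla P$ is $0$ or $\mathrm{Id}$.

Let $\dim\Sigma=m-1$. Some constraint $i$ is active on $\Sigma$, since otherwise $P^{-1}(\Sigma)=\Sigma$ has no interior. By MFCQ, $\Sigma$ is open in the regular hypersurface $\{q_i=0\}$, and we may take $\lambda$ supported in $\{i\}$. Then (16) extends continuously to the boundary.

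Let $\dim\Sigma=1$, and let $w\to w_0$, so that $y\to y_0=P(w_0)$. Near $y_0$, the set $\Sigma\setminus\{y_0\}$ has finitely many half-branches. On each of them the tangent and secant directions have a common limit $e$. The difference $\nu$ of two limits of multipliers satisfies $\nabla q(y_0)^\top\nu=0$, and $\nu^\top q$ vanishes on $\Sigma$. Taylor's formula gives $e^\top\nabla^2(\nu^\top q)(y_0)e=0$. So (16) has at most one cluster value for each half-branch.

For $m\le3$ there are no other dimensions. Lemma 5.1 and Theorem 4.1 complete the proof. □

In particular, the loss of calmness in the example of Gfrerer and Ye [7, Example 1] can be avoided by another complementarity system. The bound $m\le3$ is sharp.

**Example 5.1** Let

$$
\Gamma=\{y\in\mathbb R^4\mid y_1^2+y_2^2\le2y_4,\ \ y_3^2\le2y_4\},\qquad\bar y=0,\qquad\bar y^*=(0,0,0,-1).
$$

The set is convex and satisfies MFCQ. Take $\gamma=1$, so that $\bar\xi=\bar y^*$. For a unit vector $e\in\mathbb R^2$ and $\varrho>0$, both constraints are active at $y=(\varrho e,\varrho,\varrho^2/2)$. For $\lambda\in[0,1]$ and $\tau>0$, this point is the projection of

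$$
y+\tau\big(\lambda\varrho e,\ (1-\lambda)\varrho,\ -1\big).
$$

Put $\varrho=t\varrho_0$ and $\tau=1-th_4$. The last vector then equals $\bar\xi+th+O(t^2)$ with $h=((1+\lambda)\varrho_0e,\,(2-\lambda)\varrho_0,\,h_4)$. As $P$ is Lipschitz, the directional derivative $P'(\bar\xi;h)$ exists. Its third component is

$$
P_3'(\bar\xi;h)=\tfrac13\Big(\sqrt{h_1^2+h_2^2}+h_3\Big)\qquad\text{whenever}\quad\tfrac12h_3<\sqrt{h_1^2+h_2^2}<2h_3.
$$

This function is linear on no open set. Hence $P$ is not $PC^1$ near $\bar\xi$, and the tangent cone to its graph is not polyhedral.

By Theorem 4.1, every reformulation at $(\bar y,\bar y^*)$ loses calmness in some MPEC whose lower level projects a smoothly moving point onto $\Gamma$. By Theorem 4.3, the best order of calmness that a $C^{1,1}$ reformulation can guarantee here is exactly $1/2$. △
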